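# An Instance-Optimal Accept-or-Reject Rule for Top Feasible-Arm Subset Identification with Limited Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive accept or reject algorithm (SAR) and its constrained version (CSAR) deactivate one extreme arm per phase, chosen by comparing empirical gaps. We ask how this choice should be made, and show that it should be made by counting arms. With the same phase lengths, a counting rule attains on every instance at least one third of the error exponent of every accept-or-reject rule, even a rule tailored to that instance. Without the constraint it attains one half. The gap rule can instead lose a factor linear in the number of arms. No algorithm of any kind can improve the constants one third and one half.

## I. Introduction

We study the identification of the top $m$ feasible arms among $K$ arms of a constrained multi-armed bandit with a budget of $H$ plays. Chang's CSAR [1] extends SAR of Bubeck *et al.* [2] to this problem. Each algorithm has two ingredients. A *schedule* fixes the lengths of the phases. A *rule* decides, at the end of each phase, whether to accept the arm that looks best or to reject an arm that looks worst. Both algorithms use the rule of the largest empirical gap. Chang also considers a rule that ignores the gaps and always accepts, but sets it aside as slower.

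Our question is which rule is best. The answer might be expected to depend on the unknown distributions, but up to a constant factor it does not. The active arms form three lists: those that look top-$m$, those that look feasible but not top-$m$, and those that look infeasible. Our algorithm, "longest-list accept or reject (LAR)," deactivates the extreme arm of the longest list. We prove the following.

1. On every instance, the error exponent of LAR is at least $1/3$ of that of any rule, and at least $1/2$ without the constraint (Theorem III.1).
2. For every $2\le m\le K-2$, there is an unconstrained instance on which the exponent of LAR is at least $K/12$ times that of the gap rule (Theorem III.3).
3. The constants $1/3$ and $1/2$ are optimal among all algorithms as $K$ grows. Without the constraint we find the optimal constant exactly, for every $K$, $m$ and rational schedule (Theorem III.4).
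4. LAR has a finite-time error bound with a better rate than those of [1] and [2] (Theorem III.5).

Sharp analyses of successive elimination have concentrated on $m=1$ without a constraint. There one only rejects, as in successive rejects (SR) of Audibert *et al.* [3], and our question does not arise. Barrier *et al.* [4] analyze SR for general bounded distributions. Its large deviations, and those of related designs, are studied in [5]–[7], and the rates $J_j$ below are analogues of quantities used there. The schedule is optimized in [8], [9]. With constraints, Faizal and Nair [10] give a gap-based version of SR for $m=1$, and Katz-Samuels and Scott [11] treat general $m$ with fixed confidence. We know of no earlier instance-by-instance comparison of accept-or-reject rules.

We borrow two proof ideas. Cutting a sample into blocks whose means lie in a convex set is the classical subadditivity argument for Cramér's theorem [12, Sec. 6.1]. Deriving a lower bound by changing one arm of a base instance at a time follows Carpentier and Locatelli [13] and Degenne [14].

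## II. Top Feasible-Arm Subset Identification: Algorithm

### A. Preliminaries

Let $A=\{1,\dots,K\}$ with $K\ge2$, let $1\le m\le K$, and let $\tau\in(0,1)$. An *instance* $\nu$ gives each arm a distribution of reward-cost pairs on $[0,1]^2$, with mean reward $\mu(a)$ and mean cost $C(a)$. As in [1], the $\mu(a)$ are distinct and $C(a)\ne\tau$. The reward and cost of one play may be dependent, but they are independent in all our hard instances.

Let $A_f=\{a: C(a)\le\tau\}$. The solution $G$ consists of the $\min\{m,|A_f|\}$ arms of $A_f$ with the largest mean rewards. An instance is *unconstrained* if $m<K$ and every cost sample is below $\tau$ almost surely.

Each arm carries its own infinite i.i.d. sequence of samples, independent of the other arms, and its $n$th play reveals the $n$th entry. Let $Z_n\in[0,1]^{2K}$ collect the averages of the first $n$ entries of all arms, whether or not these entries are revealed.

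An *algorithm* makes at most $H$ plays, possibly adaptively and at random, and outputs a set $T$. Its *error exponent* on $\nu$ is
$$E=\liminf_{H\to\infty}-\frac1H\ln\Pr(T\ne G)\in[0,\infty].$$

**Schedules.** A schedule is a vector $t$ with $t_1\ge\dots\ge t_K>0$ and $\sum_i t_i\le1$. We index phases by the number of active arms, so they run through $i=K,K-1,\dots,1$. For $H>K$, phase $i$ brings the number of plays of each active arm up to
$$n_i=\lceil t_i(H-K)\rceil .$$
The total number of plays is at most $\sum_i n_i\le H$. Write $\mathcal H_k=\sum_{j\le k}1/j$. CSAR uses the *harmonic* schedule $t_i=1/(i\mathcal H_K)$, and SAR uses $t_i=1/(\max\{i,2\}(\mathcal H_K-\frac12))$.

**Lists.** Let $B$ be the active set and $s\ge1$ the number of open slots in the output. Initially $B=A$ and $s=m$. Equal sample means are always ranked by arm index. Let $F$ be the set of active arms that *look feasible*, meaning that their sample cost is at most $\tau$. Split $B$ into three ordered lists:

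- $P$: the $\min\{s,|F|\}$ arms of $F$ with the highest sample rewards, in increasing order of sample reward;
- $Q$: the other arms of $F$, in decreasing order of sample reward;
- $R$: the arms of $B\setminus F$, in increasing order of sample cost.

The *depth* of an arm is its position in its list. The last arm of a list is its *outer arm*.

**Rules.** At the end of each phase, a *rule* chooses a nonempty list, and the outer arm of that list is deactivated. If the list is $P$, the arm is accepted and $s$ decreases by one. Otherwise the arm is rejected. When $P$ and $Q$ are both empty, the rule may also give up a slot. The run stops when $s=0$ or $B=\emptyset$, and $T$ is the set of accepted arms.

A rule may use all past observations and randomization, and it may be designed with knowledge of $\nu$. We write $E(\pi,t;\nu)$ for the exponent of rule $\pi$ under schedule $t$. A *mistake* is the acceptance of an arm outside $G$ or the rejection of an arm of $G$.

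### B. The Gap Rule: Issues

Suppose that $Q\neq\emptyset$, and let $x_1\ge\dots\ge x_f$ be the sample rewards in $F$. With the tie convention of [1], the gap rule chooses $P$ if $x_1-x_{s+1}\ge x_s-x_f$, and $Q$ otherwise. This condition is equivalent to
$$x_1-x_s\ \ge\ x_{s+1}-x_f. \tag{1}$$
So the gap rule takes from the *wider* of $P$ and $Q$.

If $Q=\emptyset\ne P$, CSAR chooses $P$. If both are empty, it gives up a slot and rejects an arbitrary arm, which we take to be the outer arm of $R$. (A uniformly random choice cannot have a larger exponent, because it agrees with this choice throughout with probability at least $1/K!$.) Thus CSAR, and SAR with the corrections of [1], are rules in our sense.

The difficulty is that width indicates safety only when the arms are comparably noisy. One noisy arm can make a list of two arms the wider list. It is then deactivated in an early phase, on few samples, while many arms that could safely be removed stay active.

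### C. Longest-List Accept or Reject

LAR replaces width by length.

**Longest-List Accept or Reject (LAR) Algorithm**

1. **Initialization:** Set $B=A$, $s=m$ and $T=\emptyset$. Select a schedule $t$.
2. **Loop while $B\ne\emptyset$ and $s\ge1$:**
   - 2.1 Play each arm of $B$ until it has been played $n_{|B|}$ times. Form $P$, $Q$ and $R$.
   - 2.2 **Deactivation:** Choose any longest list and remove its outer arm $d$ from $B$.
   - 2.3 **Accept or Reject:** If that list is $P$, add $d$ to $T$ and decrease $s$ by one.
3. **Output:** Return $T$.

LAR uses only comparisons among the sample means and with $\tau$. Without the constraint, its whole sequence of acceptances and rejections can be fixed before any sample is seen.

## III. Performance Analysis

The *pattern* of a vector of sample means consists of the ranking of the $K$ rewards, the ranking of the $K$ costs, and the set of arms that look feasible. The set $D_\omega$ of vectors with pattern $\omega$ is an intersection of open or closed half-spaces, so it is convex.

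A pattern determines the *full lists* $P^*,Q^*,R^*$, which are the lists for $B=A$ and $s=m$. An arm is *misplaced* if it lies in $P^*\setminus G$ or in $G\setminus P^*$. Let $\Omega_j$ be the set of patterns having a misplaced arm of depth at least $j$, and define
$$J_j=\inf_{\omega\in\Omega_j}\ \inf_{n\ge1}\ -\frac1n\ln\Pr(Z_n\in D_\omega),$$
with $\inf\emptyset=\infty$. These rates depend on the instance but not on the rule.

**Theorem III.1.** *The following hold on every instance $\nu$.*

*(a) For every rule $\pi$ and every schedule $t$ with rational entries,*
$$E(\pi,t;\nu)\le\min_{j\le K} t_jJ_j .$$
*If $\nu$ is unconstrained, then also $E(\pi,t;\nu)\le\min_{j<K}t_{j+1}J_j$.*

*(b) Suppose that $\pi$ never gives up a slot and, in phase $i$, always chooses a list of length at least $\ell(i)$. Then for every schedule $t$,*
$$E(\pi,t;\nu)\ge\min_{i\le K} t_iJ_{\ell(i)} .$$

*(c) Suppose that $t$ is rational and $i\,t_i$ is nondecreasing, as it is for CSAR and SAR. Then*
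$$E(\mathrm{LAR},t;\nu)\ \ge\ \frac13\,\sup_\pi E(\pi,t;\nu).$$
*If $\nu$ is unconstrained, $1/3$ can be replaced by $1/2$.*

*Proof.* **Upper bound for every rule:** Fix $j$, a pattern $\omega\in\Omega_j$, and $n$ with $\theta=\Pr(Z_n\in D_\omega)>0$. For infinitely many $H$, every $t_i(H-K)$ is an integer multiple of $n$. For such $H$, cut the first $n_j$ entries of the sample sequences into blocks of length $n$. With probability $\theta^{n_j/n}$, the mean vector of every block lies in $D_\omega$. On this event, convexity gives $Z_{n_i}\in D_\omega$ for all $i\ge j$.

While the pattern stays fixed, deactivating an outer arm moves no other arm between lists. Giving up a slot moves none either, since $P$ and $Q$ are then empty. Hence in each phase $i\ge j$, the lists are initial segments of the full lists of $\omega$.

Let $a$ be a misplaced arm of depth at least $j$. If $a$ is active at the start of phase $j$, then its list contains all $j$ active arms and $a$ is outer, so $a$ must be deactivated. Thus either $a$ is deactivated in some phase $i\ge j$, which is a mistake, or the run stops earlier with $a$ active. In the latter case $P$ is exhausted, so $a\in G\setminus P^*$ is missing from $T$. In both cases $T\ne G$. Therefore
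$$\Pr(T\ne G)\ge\theta^{\,t_j(H-K)/n}$$
for infinitely many $H$. Taking the infimum over $n$ and $\omega$ gives the first bound in (a).

If $\nu$ is unconstrained, then $|P^*|=|G|=m$, so the other list also contains a misplaced arm $a'$. Use only the first $n_{j+1}$ entries. If $a$ and $a'$ are both active at the start of phase $j+1$, they are the only two outer arms, and one of them is deactivated. The rest of the argument is unchanged.

**Location of the first mistake:** Now let $\pi$ be as in (b). A run without mistakes outputs $G$. Suppose that the first mistake occurs in phase $i$ with active set $B$, and put $j=\ell(i)$. The arms accepted so far are exactly $W=G\setminus B$, so $s=m-|W|$.

For a *fixed* set $B$ of size $i$ with $s=m-|G\setminus B|\ge1$, define two events in terms of $Z_{n_i}$:

- $M_B$: one of the lists for $(B,s)$ has length at least $j$, and deactivating its outer arm is a mistake;
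- $V_B$: every arm of $W$ looks feasible.

We claim that on $M_B\cap V_B$ the pattern of $Z_{n_i}$ belongs to $\Omega_j$. Write $F^*=P^*\cup Q^*$, so that $F^*\supseteq F\cup W$ on $V_B$.

**Case of list $R$:** The outer arm belongs to $G$. It also belongs to $R^*\supseteq R$, where its depth is at least $j$.

**Case of list $P$:** The outer arm $b$ is not in $G$, and $\min\{s,|F|\}\ge j$. Hence
$$|P^*|=\min\{m,|F^*|\}\ge|W|+j .$$
The highest-ranked arm $c$ of $P^*\setminus W$ therefore has depth at least $j$ in $P^*$. It is also the highest-ranked arm of $F^*\setminus W$. If $c\in B$, then $c=b\notin G$. If $c\notin B$, then $c\notin G$ because $c\notin W$. So $c$ is misplaced.

**Case of list $Q$:** The outer arm $a$ belongs to $G$, and $|F|\ge s+j$. With $N=F^*\setminus(F\cup W)$,
$$|Q^*|=|F|+|W|+|N|-m\ge|N|+j .$$
The lowest-ranked arm $c$ of $Q^*\setminus N$ therefore has depth at least $j$ in $Q^*$. It is also the lowest-ranked arm of $F\cup W$, so $c=a$ or $c\in W$. Thus $c\in G$, and $c$ is misplaced. This proves the claim.

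**Probability bound:** The events $M_B$ and $V_B$ concern disjoint sets of arms, so they are independent. By the law of large numbers, $\Pr(V_B)\ge1/2$ for all large $H$. The claim and the definition of $J_j$ then give
$$\Pr(M_B)\le2\Pr(M_B\cap V_B)\le2|\Omega_j|\,e^{-n_iJ_j}.$$
Summing over the finitely many pairs $(i,B)$ proves (b).

For LAR we may take $\ell(i)=\lceil i/3\rceil$. Since $i\,t_i\ge\ell(i)\,t_{\ell(i)}$, we have $t_i\ge t_{\ell(i)}/3$, and (c) follows from (a) and (b). Without the constraint $R$ is empty, and we take $\ell(i)=\lceil i/2\rceil$. ∎

Our negative results need no knowledge of the instance on the part of the competitor. They use only three fixed rules, none of which gives up a slot. Each takes the first available option in its row.

- $\pi_P$: choose $R$; choose $Q$ if $|Q|\ge2$; choose $P$.
- $\pi_Q$: choose $R$; choose $P$ if $|P|\ge2$; choose $Q$; choose $P$.
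- $\pi_R$: choose $Q$; choose $P$ if $|P|\ge2$; choose $R$; choose $P$.

A *test instance* $x$ has deterministic arms with distinct rewards and distinct costs. It has at least $m+1$ feasible arms, and every infeasible arm has a higher reward than every feasible arm. Let $P^*,Q^*,R^*$ be its full lists.

For $0<\epsilon<\tau/8$, let $x^\epsilon$ have rewards $\frac12+\epsilon(\mu(a)-\frac12)$ and costs $\tau+\epsilon(C(a)-\tau)$. It has the same full lists as $x$. Obtain $\nu^{a,\epsilon}$ from $x^\epsilon$ by changing arm $a$ alone. Independently at each play, with probability $1/2$:

- if $a\in P^*$, its reward is replaced by $0$;
- if $a\in Q^*$, its reward is replaced by $1$;
- if $a\in R^*$, its cost is replaced by $0$.

Let $p_1$ and $q_1$ be the arms of depth one in $P^*$ and $Q^*$. The solution of $\nu^{a,\epsilon}$ is $(P^*\setminus\{a\})\cup\{q_1\}$ in the first case and $(P^*\setminus\{p_1\})\cup\{a\}$ in the other two. Put
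$$\eta=4\epsilon/\tau,\qquad \kappa_\epsilon=\ln2+\eta\ln\eta+(1-\eta)\ln(1-\eta).$$
Then $\kappa_\epsilon\to\ln2$ as $\epsilon\to0$.

**Lemma III.2.** *If $a$ has depth $j$ in the full list $L^*$ of a test instance, then $E(\pi_L,t;\nu^{a,\epsilon})\ge t_{j+1}\kappa_\epsilon$ for every schedule $t$.*

*Proof.* Suppose that the first mistake occurs in phase $i$. Since $|G|=m$, exactly $s$ active arms belong to $G$. Let $\phi$ be the fraction of replaced entries among the first $n_i$ entries of arm $a$. We show that $i\le j+1$ and $\phi\le\eta$.

**Case $a\in P^*$:** Feasibility is observed exactly. So rejections from $R$ are correct, and exactly $|Q|$ active feasible arms lie outside $G$. Each of these other than $a$ ranks below all of $G$, so rejection from $Q$ is correct when $|Q|\ge2$. The mistake is therefore the acceptance of $a$, with $R=\emptyset$ and $|Q|=1$.

The other active arms belong to $G$ and rank below $a$. Replacements only lower the sample reward of $a$, so these arms are among $q_1$ and the $j-1$ arms preceding $a$ in $P^*$. Hence $i\le j+1$. The sample reward of $a$ is at least $(1-\epsilon)/2$, which gives $\phi\le4\epsilon$.

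**Case $a\in Q^*$:** Again rejections from $R$ are correct. Every arm of $G\setminus\{a\}$ ranks above every feasible arm outside $G$, so acceptance is correct when $|P|\ge2$. It is also correct when $Q=\emptyset$. The mistake is therefore the rejection of $a$, with $R=\emptyset$ and $s=1$.

The other active arms lie outside $G$ and rank above $a$. They are among $p_1$ and the $j-1$ arms preceding $a$ in $Q^*$, so $i\le j+1$. The sample reward of $a$ is at most $(1+\epsilon)/2$, which gives $\phi\le4\epsilon$.

**Case $a\in R^*$:** No mistake is possible unless $a$ is active and looks infeasible. This requires $(1-\phi)(\tau+\epsilon)>\tau$, so $\phi\le\epsilon/\tau$. The other $s-1$ active arms of $G$ are then the highest-ranked arms of $F$. Hence rejection from $Q$ is correct, and so is acceptance when $|P|\ge2$.

The mistake is therefore the rejection of $a$ from $R$, with $Q=\emptyset$ and $|P|\le1$. Replacements only lower the sample cost of $a$, so $|R|\le j$ and $i\le j+1$.

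By the Chernoff bound for a fair coin, $\Pr(\phi\le\eta)\le e^{-n_i\kappa_\epsilon}$ for each $i$. The error probability is thus at most $(j+1)e^{-n_{j+1}\kappa_\epsilon}$. ∎

Call a rule *scale-free* if its choice is a fixed function of $s$ and the active sample means, and this function is invariant under the contractions $x\mapsto x^\epsilon$. By (1), the gap rule is scale-free.

**Theorem III.3.** *Suppose that on some test instance a scale-free rule $\pi$ chooses a list $L$ of length $j$ in phase $i$. Then for every $0<\epsilon<\tau/8$ there is an instance $\nu$ such that, for every schedule $t$,*
$$E(\pi,t;\nu)\le t_i\ln2,\qquad E(\pi_L,t;\nu)\ge t_{j+1}\kappa_\epsilon . \tag{2}$$
*In particular, under the schedule of CSAR or of SAR, there are instances on which the gap rule has a finite exponent and the exponent of LAR is at least*

- *$K/12$ times as large, if $2\le m\le K-2$, with $\nu$ unconstrained;*
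- *$(K-m)/6$ times as large, for any $m<K$, with the constraint.*

*Proof.* Let $a$ be the arm deactivated in phase $i$. The lists shrink from their outer ends, so $a$ has depth $j$ in $L^*$. Take $\nu=\nu^{a,\epsilon}$. With probability $2^{-n_i}$, none of the first $n_i$ entries of $a$ is replaced. Then $\pi$ acts through phase $i$ as it does on the test instance, and its decision about $a$ is a mistake for $\nu$. Together with Lemma III.2, this proves (2).

**Unconstrained case:** If $K-m\ge K/2$, take a test instance in which the width of $Q^*$ is less than the distance between the two lowest rewards of $P^*$. By (1), the gap rule accepts as long as $|P|\ge2$. It therefore chooses a list of length $j=2$ in phase $i=K-m+2$. If $m>K/2$, the mirror image gives $j=2$ and $i=m+2$.

In both cases $t_3/t_i=i/3\ge(K+4)/6$. By Theorem III.1(c), LAR has exponent at least $t_3\kappa_\epsilon/2$. A small $\epsilon$ gives the factor $K/12$.

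**Constrained case:** Take $|Q^*|=1$. By (1), the gap rule always accepts, so it chooses a list of length $j=1$ in phase $i=K-m+1$. Here $t_2/t_i=(K-m+1)/2$, and LAR has exponent at least $t_2\kappa_\epsilon/3$. Again take $\epsilon$ small. ∎

Thus counting is necessary as well as sufficient. Under the harmonic schedule, a rule that keeps its slots and always chooses a list of length at least $\alpha i$ loses at most a factor $1/\alpha$, by Theorem III.1. Conversely, by (2), a scale-free rule that ever chooses a list of length $j$ in phase $i$ on a test instance has worst-case loss at least $i/(j+1)$.

We next ask whether a different kind of algorithm could lose less than LAR. Let $\mathcal T$ be a nonempty family of rational schedules, and put
$$E^*(\nu)=\sup_{t\in\mathcal T}\sup_\pi E(\pi,t;\nu),\qquad \bar t_j=\sup_{t\in\mathcal T}t_j,\qquad S(p)=\sum_{j=1}^{p}\bar t_{j+1}.$$
Let $\rho_c$ be the infimum of all $\rho$ for which a single algorithm, of any kind, has exponent at least $E^*(\nu)/\rho$ on every instance. Define $\rho_u$ in the same way for unconstrained instances.

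**Theorem III.4.** *Let $1\le m<K$. Then*
$$\rho_u=S(m)+S(K-m). \tag{3}$$
*With $q=\lceil (K-m)/2\rceil$, $r=\lfloor (K-m)/2\rfloor$ and $\ell_c(i)=\min\{j:\min\{j,m\}+2j\ge i\}$,*
$$S(m)+S(q)+S(r)\ \le\ \rho_c\ \le\ \sum_{i=1}^K\bar t_{\ell_c(i)} . \tag{4}$$
*LAR with an explicit schedule attains (3) and the upper bound in (4).*

*Proof.* **Upper bounds:** Without the constraint, $|P|\le m$, $|Q|\le K-m$ and $R=\emptyset$. So the longest list in phase $i$ has length at least
$$\ell_u(i)=\min\{j:\min\{j,m\}+\min\{j,K-m\}\ge i\}.$$
The sequence $\ell_u(1),\dots,\ell_u(K)$ is the sorted concatenation of $1,\dots,m$ and $1,\dots,K-m$. Hence, with $\rho=S(m)+S(K-m)$, the numbers $t'_i=\bar t_{\ell_u(i)+1}/\rho$ form a schedule. Parts (b) and (a) of Theorem III.1 give
$$E(\mathrm{LAR},t';\nu)\ge\frac1\rho\min_{j<K}\bar t_{j+1}J_j\ge\frac{E^*(\nu)}{\rho}.$$

With the constraint, the longest list has length at least $\ell_c(i)$. The same argument applies with $t'_i$ proportional to $\bar t_{\ell_c(i)}$ and the first bound in (a).

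**Lower bounds:** Take a test instance whose full lists have lengths $(m,K-m,0)$ for (3), or $(m,q,r)$ for (4). In the first case all the instances $\nu^{a,\epsilon}$ are unconstrained. Give an arm $a$ of depth $j$ the weight $w_a=\bar t_{j+1}$. Then $w=\sum_aw_a$ is the claimed lower bound.

Suppose that an algorithm guarantees $E^*/\rho$. Since $E^*(x^\epsilon)=\infty$, on $x^\epsilon$ it outputs $P^*$ with probability tending to one. In every run some arm $a$ is played at most $w_aH/w$ times. So there is an arm $a$ such that, for infinitely many $H$,
$$\Pr\nolimits_{x^\epsilon}\bigl(T=P^*\text{ and $a$ is played at most $w_aH/w$ times}\bigr)\ge\frac1{2K}.$$

Run the algorithm on $\nu^{a,\epsilon}$ with the same internal randomness. With probability at least $2^{-w_aH/w}$, independently of that randomness, none of the first $\lfloor w_aH/w\rfloor$ entries of $a$ is replaced. If the displayed event also occurs, the two runs coincide, and the output $P^*$ is wrong for $\nu^{a,\epsilon}$.

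The exponent on $\nu^{a,\epsilon}$ is therefore at most $(w_a/w)\ln2$. Lemma III.2 gives $E^*(\nu^{a,\epsilon})\ge w_a\kappa_\epsilon$. Hence $\rho\ge w\kappa_\epsilon/\ln2$, and we let $\epsilon\to0$. ∎

If $\mathcal T$ contains only the harmonic schedule, then $S(p)=(\mathcal H_{p+1}-1)/\mathcal H_K$, and the right side of (4) is at most $2+\mathcal H_m/\mathcal H_K$. Consequently,
$$\rho_u=\frac{\mathcal H_{m+1}+\mathcal H_{K-m+1}-2}{\mathcal H_K},\qquad \rho_c=2+\frac{\ln m}{\ln K}+O\!\left(\frac1{\ln K}\right)\quad\text{for }m\le K/2.$$
For $m=\lfloor K/2\rfloor$ these tend to $2$ and $3$. So no algorithm improves the constants in Theorem III.1(c).

If $\mathcal T$ contains all rational schedules, the competitor may tailor both the rule and the schedule to the instance. Then $\bar t_j=1/j$, and
$$\rho_u=\mathcal H_{m+1}+\mathcal H_{K-m+1}-2 .$$
For $m=1$ this equals $\mathcal H_K-\frac12$, the normalizing constant of SR [3], and the optimal algorithm constructed above is SR itself.

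We turn to a finite-time bound in terms of gaps. Let $\Delta_c(a)=|C(a)-\tau|$, and let $\mu_{(k)}$ be the $k$th largest mean reward in $A_f$. If $|A_f|>m$, put
$$\Delta(a)=\mu(a)-\mu_{(m+1)}\ \ (a\in G),\qquad \Delta(a)=\mu_{(m)}-\mu(a)\ \ (a\in A_f\setminus G).$$
In all other cases put $\Delta(a)=\infty$. Let $g_1\le\dots\le g_K$ be the sorted values of $g(a)=\min\{\Delta_c(a),\Delta(a)\}$. Let $\gamma$ be the smallest $\Delta_c(a)$ over infeasible arms, with $\gamma=\infty$ if there are none.

**Theorem III.5.** *For every $H>K$, LAR with the harmonic schedule satisfies*
$$\Pr(T\ne G)\le K^3\exp\left(-\frac{H-K}{\mathcal H_K\,\Gamma}\right),\qquad \Gamma=\max\left\{\max_{i\le K}\frac{i}{g_{\lceil i/3\rceil}^2},\ \frac{\min\{3m,K\}}{2\gamma^2}\right\}.$$
*On an unconstrained instance, $\Gamma$ can be replaced by $2H_2$, where $H_2=\max_j j/\Delta_j^2$ and $\Delta_1\le\dots\le\Delta_K$ are the sorted values of $\Delta$.*

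*Proof.* Suppose that the first mistake occurs in phase $i$. Put $j=\lceil i/3\rceil$. The chosen list has length at least $j$, and any $j$ arms include an arm $c$ with $g(c)\ge g_j$. We show that one of the following holds for $Z_{n_i}$.

- (i) An arm $c$ has its sample cost on the wrong side of $\tau$, and either $\Delta_c(c)\ge g_j$, or $c$ is infeasible and $i\le3m$.
- (ii) An arm $a\in G$ ranks below a feasible arm $b\notin G$ in sample reward, although $\mu(a)-\mu(b)\ge g_j$.
- (iii) An arm $a\in G$ ranks above an infeasible arm $b$ in sample cost, although $C(b)-C(a)\ge g_j$.

**Case of list $R$:** Choose $c\in R$ with $g(c)\ge g_j$. If $c$ is feasible, (i) holds. Otherwise (iii) holds for the outer arm and $c$.

**Case of list $Q$:** At most $s$ active arms belong to $G$, so $F$ contains at least $j$ arms outside $G$. Choose $c$ among them with $g(c)\ge g_j$. If $c$ is infeasible, (i) holds. Otherwise (ii) holds for the outer arm and $c$.

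**Case of list $P$:** Here $i\le3|P|\le3m$, so (i) holds if the outer arm $b$ is infeasible. If $b$ is feasible, then $|A_f|>m$, and $s\ge j$ arms of $G$ are active. Choose $c$ among them with $g(c)\ge g_j$. Either $c$ looks infeasible, which gives (i), or it ranks below $b$, which gives (ii).

**Probability bound:** For each $i$ there are at most $K$ events of type (i), and at most $K^2/4$ of types (ii) and (iii) together. By Hoeffding's inequality [15], the former have probability at most $\exp(-2n_i\Delta_c(c)^2)$ and the latter at most $\exp(-n_ig_j^2)$. Since $n_i\ge(H-K)/(i\mathcal H_K)$ and $K+K^2/4\le K^2$, a union bound over the phases gives the result.

On an unconstrained instance only (ii) can occur. We repeat the argument with $j=\lceil i/2\rceil$ and with $\Delta$ in place of $g$, and use $i/\Delta_{\lceil i/2\rceil}^2\le2H_2$. ∎

The rate proved for CSAR in [1] is at most $g_1^2/(2K\mathcal H_K)$. Since $\Gamma\le K/g_1^2$, our rate is always at least twice as large. It is larger by a factor of order $K$ when $m$ is bounded and only a bounded number of gaps are small. Without the constraint, the bound of [2] is $2K^2\exp(-(H-K)/(8(\mathcal H_K-\frac12)H_2))$, so our rate is about four times as large.

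We remark that Theorem III.1(c) also holds for the ranking problem raised in [1], in which the arms of $G$ must be accepted in decreasing order of mean reward. Count an acceptance out of order as a mistake. Call the $k$th highest arm of $P^*$ misplaced unless it is the $k$th best arm of $G$, and still call the arms of $G\setminus P^*$ misplaced. The first bound in (a) is proved as before.

In (b), only the case of list $P$ changes. Now $W$ consists of the best $|W|$ arms of $G$. If the highest $|W|+1$ places of $P^*$ were all correct, the outer arm of $P$ would be the best arm of $G\setminus W$, and accepting it would not be a mistake. So one of these places holds a misplaced arm, whose depth is at least $|P^*|-|W|\ge j$.

## IV. Concluding Remarks

Once the phase lengths are fixed as in CSAR, no use of empirical gaps, sample variances, or even the true distributions in choosing among the lists can gain more than a factor of three in the error exponent over counting. Relying on the gaps can lose a factor of order $K$. The instances that exhibit this loss have very unequal variances, which the model allows.

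The competitors in Theorem III.1 deactivate outer arms at predetermined times. We do not claim that LAR is within a constant factor of every adaptive algorithm on every instance. The lower bounds in Theorem III.4, on the other hand, apply to all algorithms.

The constant $\rho_u$ is determined exactly. For the harmonic schedule, $\rho_c$ is determined up to $O(1/\ln K)$ when $m\le K/2$. Its exact value, and its limit when $K-m$ is much smaller than $K$, remain open.
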